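# Exact Load Profiles from Shared Chargers: Offline Electric Vehicle Parking Assignment With and Without a Solar Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-output-multiple-cable charger is connected to several parked electric vehicles and powers one at a time. We ask how many such chargers can reproduce, slot by slot, the total load of a facility with a private charger for every vehicle. We assume that all chargers have the same power, that charging can be interrupted, and that all reservations are known when vehicles are assigned. For a given load profile with at most $m$ vehicles charging at once, we prove that $2m-1$ shared chargers with unlimited cables suffice, and this number is optimal. This strengthens the recent optimal theorem on eliminating migration in deadline scheduling: the same number of machines preserves the entire load profile as well as the deadlines. With $C$ cables per charger and at most $P\ge 2m-1$ vehicles parked at once, the worst-case number is $\Theta(m+P/C)$. If vehicles must be assigned before the profile is known, it is $\Theta(m\log\Delta)$ for $m\ge2$ and stays of comparable length, where $\Delta\ge2$ is the ratio of the largest energy demand to the smallest.

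## I. INTRODUCTION

An electric vehicle (EV) is usually parked for longer than it needs to charge. A facility can use this slack to follow its solar generation, avoid expensive hours, and stay within a transformer limit. It can also use the slack to save hardware, by connecting several EVs to one unit of electric-vehicle-supply-equipment (EVSE) of the single-output-multiple-cable (SOMC) type [2]. The two uses compete, because EVs on the same EVSE cannot charge in the same sunny interval. In this paper, we determine how much hardware is needed before sharing costs nothing.

Several lines of work bear on this question. Tucker, Ferguson, and Alizadeh [1] price reservations at SOMC facilities with solar generation. They take the number of EVSEs as given and leave the effect of infrastructure investment to future work. Paper [3] characterizes the aggregate load profiles available when each EV is controlled separately. In scheduling terms, an SOMC facility forbids *migration*, since an EV stays on one machine. Kalyanasundaram and Pruhs [4] show that jobs which meet their deadlines on $m$ machines with migration can meet them on $6m-5$ machines without it. Megow and Zondervan [5] recently lowered this to the optimal $2m-1$. Paper [6] shows that no function of $m$ suffices for deterministic online assignment.

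The closest result is that of [5]. Its guarantee concerns deadlines, and allows up to $2m-1$ machines to run at once. Such a schedule may exceed the transformer limit, or buy grid energy where the original schedule used only solar. Padding a desired load $y(t)$ up to $m$ with inflexible dummy jobs does not repair this, as it bounds the new load only by $y(t)+m-1$.

We prove three results, each for a known set of reservations.

1. With unlimited cables, $2m-1$ EVSEs reproduce any given feasible profile of peak at most $m$ exactly (Theorem 1). Every cost or constraint that depends on total load is therefore unchanged. With $M<2m-1$ EVSEs, the worst-case fraction of welfare retained is exactly $M/(2m-1)$.
2. With $C$ cables per EVSE and at most $P$ EVs parked at once, $8m+2\lceil P/C\rceil-9$ EVSEs suffice (Theorem 2). This is within a factor of six of the worst-case optimum when $P\ge2m-1$.
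3. A single assignment to $O(m\log(2\Delta)\log(2\rho))$ EVSEs can reproduce *every* feasible profile of peak at most $m$ (Theorem 3). Here $\Delta$ and $\rho$ are the largest-to-smallest ratios of demands and of stay lengths. The order is optimal for $m\ge2$ and bounded $\rho$. In that case, knowing the profile in advance is worth a logarithmic factor in hardware.

The proofs do not use [4] or [5]. Section II gives the model, Section III constructs the assignments, and Section IV presents the instances behind the lower bounds.

## II. PROBLEM MODEL

### A. Users, Schedules, and Assignments

Time is divided into slots $1,\dots,T$. One unit of energy is what an EVSE delivers in one slot. Each user $n\in\mathcal N$ has a *stay* $I_n=[t_n^-,t_n^+]$ and an integer demand $h_n\ge1$. We write $h(J)=\sum_{n\in J}h_n$, $[k]=\{1,\dots,k\}$, and $z^+=\max\{z,0\}$. The largest number of stays that contain a common slot is denoted by $P$.

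A *schedule* gives each user a set $S_n\subseteq I_n$ of $h_n$ slots. Its *profile* is
$$y(t)=|\{n:t\in S_n\}|,$$
and its *peak* is $\max_t y(t)$. A profile is *feasible* if it comes from some schedule. The feasible profiles are thus those available with private chargers.

An *assignment* is a map $\sigma:\mathcal N\to[M]$ from users to EVSEs. It *supports* a schedule if users on the same EVSE never charge in the same slot. It *realizes* $y$ if it supports some schedule with profile $y$. A user holds a cable throughout her stay. The assignment therefore *fits $C$ cables* if no EVSE has more than $C$ users present at once. Cables are unlimited unless stated otherwise.

### B. Offline Reservation Problem

As in [1], user $n$ has value $v_{nl}\ge0$ for being fully served at location $l$. That location has solar generation $s_l(t)\ge0$, grid limit $G_l(t)\ge0$, and grid price $\pi_l(t)\ge0$. A load $y$ in slot $t$ costs
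$$
f_{lt}(y)=\begin{cases}\pi_l(t)\,(y-s_l(t))^+,& y\le s_l(t)+G_l(t),\\ +\infty,&\text{otherwise.}\end{cases}\tag{1}
$$
Welfare is the total value of the served users minus the total cost. Let $W^\star$ be the maximum welfare with private chargers. It is an upper bound on the welfare of any SOMC installation. Set $m_l=\max_t\lfloor s_l(t)+G_l(t)\rfloor$, which we assume is positive. Once users are admitted to locations, the locations are independent, so we usually omit $l$.

### C. Realizing a Profile Under a Fixed Assignment

The following test is a version of the classical flow formulation of preemptive scheduling [7].

**Lemma 1.** *Fix an assignment $\sigma$, a set $A_n$ of allowed slots for each user, and integers $y(t)\ge0$ with $\sum_t y(t)=h(\mathcal N)$. Let*
$$\kappa_J(t)=|\{\sigma(n):n\in J,\ t\in A_n\}|.$$
*Then $\sigma$ supports a schedule with profile $y$ and $S_n\subseteq A_n$ for all $n$ if and only if*
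$$h(J)\le\sum_t\min\{y(t),\kappa_J(t)\}\qquad\text{for all }J\subseteq\mathcal N.\tag{2}$$

*Proof.* Join a source to each user $n$ with capacity $h_n$. Join $n$ to a node $(\sigma(n),t)$ with infinite capacity for each $t\in A_n$. Join each node $(c,t)$ to $t$ with capacity one, and $t$ to a sink with capacity $y(t)$. The required schedules correspond to the integral flows of value $h(\mathcal N)$. The cheapest cut with exactly the users $J$ on the source side has capacity $h(\mathcal N\setminus J)+\sum_t\min\{y(t),\kappa_J(t)\}$. The max-flow min-cut theorem gives the claim. ∎

We also use a standard coloring fact. Call a graph *$d$-sparse* if every set of $\nu$ vertices spans at most $d\nu$ edges. Every nonempty subgraph then has a vertex of degree at most $2d$, so the graph has a proper coloring with $2d+1$ colors.

## III. PARKING ASSIGNMENT AND CHARGE SCHEDULING

### A. Placing Users on Partly Occupied EVSEs

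The main construction postpones some users and later inserts them into the idle time of the EVSEs. We first prove the lemma that makes this insertion possible. It rests on a fact about set systems, whose proof uses the double counting familiar from the Motzkin–Conway proof of the de Bruijn–Erdős theorem [8].

**Lemma 2.** *Let $(Z_c)_{c\in U}$ be a finite family of subsets of $V$, with $|U|>|V|$. Then some nonempty $B\subseteq U$ satisfies $|\bigcap_{c\in B}Z_c|=|B|-1$.*

*Proof.* We use induction on $|V|$. If some $Z_c$ is empty, take $B=\{c\}$. Otherwise, let $d(x)$ be the number of indices $c$ with $x\in Z_c$. Summing over all pairs $(x,c)$ with $x\in Z_c$ gives
$$\sum\frac1{|Z_c|}=|U|>|V|\ge\sum\frac1{d(x)}.$$
Hence one such pair has $d(x)>|Z_c|$.

Let $U'=\{c'\ne c:x\in Z_{c'}\}$ and $V'=Z_c\setminus\{x\}$, so that $|U'|>|V'|$. Apply the induction hypothesis to the sets $Z_{c'}\cap V'$, $c'\in U'$, and call the result $B'$. For $B=B'\cup\{c\}$, the intersection consists of $x$ and $|B'|-1$ elements of $V'$. ∎

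**Lemma 3.** *Let $h_1\ge\dots\ge h_r\ge0$. Let $\phi$ be a submodular function on the subsets of $[2r-1]$ with $\phi(\emptyset)=0$. Suppose that for each $j\le r$,*
$$\phi(B)\ge h_1+\dots+h_j\qquad\text{for all }B\subseteq[2j-1]\text{ with }|B|=j.\tag{3}$$
*Then there are distinct $c_1,\dots,c_r$ such that $\phi(\{c_j:j\in J\})\ge\sum_{j\in J}h_j$ for all $J\subseteq[r]$.*

*Proof.* We choose $c_j\in[2j-1]$ in order of $j$. Suppose that $V=\{c_1,\dots,c_{j-1}\}$ satisfies $\phi(A)\ge w(A)$ for all $A\subseteq V$, where $w(A)=\sum_{c_i\in A}h_i$. The set $U=[2j-1]\setminus V$ has $j$ elements. If none of them can serve as $c_j$, then each $c\in U$ has a set $A_c\subseteq V$ with
$$\phi(A_c\cup\{c\})<w(A_c)+h_j.$$
Write $A_B=\bigcup_{c\in B}A_c$. We claim that every nonempty $B\subseteq U$ satisfies
$$\phi(A_B\cup B)<w(A_B)+|B|h_j.\tag{4}$$
This holds for singletons. If it holds for $B$ and $c\in U\setminus B$, then submodularity gives
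$$
\begin{aligned}
\phi(A_B\cup A_c\cup B\cup\{c\})&\le\phi(A_B\cup B)+\phi(A_c\cup\{c\})-\phi(A_B\cap A_c)\\
&<w(A_B)+w(A_c)-w(A_B\cap A_c)+(|B|+1)h_j,
\end{aligned}
$$
which is (4) for $B\cup\{c\}$.

Now apply Lemma 2 to the sets $V\setminus A_c$. It gives a nonempty $B$ with $|V\setminus A_B|=|B|-1$. Thus $A_B\cup B$ has exactly $j$ elements. Each element of $V\setminus A_B$ has weight at least $h_j$, so (3) yields
$$\phi(A_B\cup B)\ge w(V)+h_j\ge w(A_B)+|B|h_j.$$
This contradicts (4). ∎

### B. Assignment With an Accurate Forecast

With an accurate forecast, the facility knows which profile it wants before it assigns the users.

**Theorem 1.** *Every feasible profile with peak at most $m\ge1$ is realized by an assignment to $2m-1$ EVSEs with unlimited cables. The assignment and schedule can be found in time polynomial in $|\mathcal N|$ and $T$.*

*Proof.* We use induction on $T+|\mathcal N|$. The plan is to cut the horizon at certain slots, solve the pieces without a few postponed users, and join the pieces so that Lemma 3 can place those users.

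If $T\le2$, then $m$ EVSEs support any schedule of peak at most $m$. Assign the users of slot 1 to distinct EVSEs, and extend this to the users of slot 2. From now on, let $T\ge3$.

*Step 1: Shorten the stays.* As long as an endpoint can be deleted from some stay with $y$ remaining feasible, delete it. A solution for the shortened stays is a solution for the original ones. We may therefore assume:

(∗) In every schedule with profile $y$, each user charges at both endpoints of her stay.

Fix one schedule $(S_n)$ with profile $y$.

*Step 2: Find the cutting slots.* Form a directed graph on the slots $2,\dots,T-1$. It has an arc $t\to t'$, labeled $n$, whenever $t\in S_n$ and $t'\in I_n\setminus S_n$. The arc represents moving one unit of user $n$ from $t$ to $t'$. Carrying out all moves on a simple directed cycle gives another schedule with profile $y$. By (∗), an arc labeled $n$ that lies on such a cycle cannot start at an endpoint of $I_n$.

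Choose a strongly connected component $X^\circ$ that no arc enters from outside, and put $X=X^\circ\cup\{1,T\}$. Call user $n$ *rigid* if $I_n\cap X\subseteq S_n$, and *flexible* otherwise.

A flexible user $n$ is idle at some $t'\in I_n\cap X$, and $t'\in X^\circ$ by (∗). Every $t\in S_n\setminus\{1,T\}$ has an arc to $t'$ labeled $n$. Hence $t\in X^\circ$, the arc lies on a simple cycle, and $t$ is not an endpoint of $I_n$. It follows that
$$I_n=[1,T]\quad\text{and}\quad\{1,T\}\subseteq S_n\subseteq X\qquad\text{for every flexible }n.\tag{5}$$
In particular, the number $r$ of flexible users is at most $m$. For $x\in X$, let $k(x)$ be the number of them that charge at $x$.

Suppose that $r\ge1$ and $|X^\circ|=1$. Then a flexible user $n$ has $S_n=\{1,T\}$. Remove her and her load, and apply the induction hypothesis. At most $2m-2$ EVSEs are busy in slot 1 or slot $T$, so she can be added to another one. This settles that case.

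If $|X^\circ|\ge2$, each slot of $X^\circ$ has an arc to another slot of $X^\circ$, and the label of that arc is flexible. Together with (5), this shows that in all remaining cases
$$r=0,\qquad\text{or}\qquad k(x)\ge1\ \text{ for all }x\in X.\tag{6}$$

*Step 3: Solve the pieces.* Write $X=\{x_1<\dots<x_p\}$. Since $p\ge3$, each *cell* $Q_i=[x_i,x_{i+1}]$ has fewer than $T$ slots. In cell $Q_i$, take the rigid users who charge there, with stays $I_n\cap Q_i$ and demands $|S_n\cap Q_i|$. By induction, they have a schedule with unchanged profile that is supported by an assignment $\sigma_i$ into $[2m-1]$.

For $x\in X$, let $H(x)$ be the set of rigid users present at $x$. Their load at $x$ is $|H(x)|$, so all of them still charge at $x$ in each new cell schedule containing $x$. The cell schedules therefore agree on shared slots. Each user also keeps her number of slots in the interior of each cell. Thus the cell schedules combine into a schedule of the rigid users with unchanged profile.

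A user who appears in two cells belongs to $H(x)$ at every cell boundary between them. To obtain a single assignment, it is therefore enough to permute the EVSE labels within each cell so that neighboring cells agree on $H(x)$ at their shared slot $x$.

If $r=0$, we do this from left to right. This is possible because both assignments at a boundary $x$ are injective on $H(x)$, and it finishes the case $r=0$. By (6), we may now assume $k(x)\ge1$ on $X$.

*Step 4: Join the pieces and leave room.* Create a node $(n,x)$ for each $x\in X$ and $n\in H(x)$. Link $(n,x_i)$ to $(n',x_{i+1})$ if $\sigma_i(n)=\sigma_i(n')$. Each node has at most one link in each direction, so the components are paths, which we call *runs*. A run covers consecutive elements of $X$. Each $x$ is covered by $|H(x)|\le m-k(x)$ runs. Call two runs *close* if they cover equal or consecutive elements of $X$.

Any labeling of the runs by $[2m-1]$ in which close runs differ provides the permutations needed in Step 3. Indeed, the labels that $\sigma_i$ uses on $H(x_i)\cup H(x_{i+1})$ correspond one-to-one to the runs covering $x_i$ or $x_{i+1}$, and these runs are pairwise close. Send each such label to the label of its run, and extend this injection to a permutation. A user $n\in H(x)$ then has the label of the run through $(n,x)$ in each cell containing $x$.

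We label the runs in rounds $\ell=1,\dots,m-1$. In round $\ell$, take an inclusion-minimal family of unlabeled runs that covers every element of $X$ still covered by an unlabeled run. Each member covers an element that no other member covers. Order the members by these private elements, and label them alternately
$$2(m-\ell)\qquad\text{and}\qquad 2(m-\ell)+1.$$
Two members with the same label lie on opposite sides of the private element of a member between them, so they are not close.

After $\ell$ rounds, at most $(m-k(x)-\ell)^+$ unlabeled runs cover $x$. Since $k(x)\ge1$, every run is eventually labeled. The runs with labels in $[2j-1]$ are those left after $m-j$ rounds. Hence, for all $j\in[m]$ and $x\in X$,
$$\text{at most }(j-k(x))^+\text{ EVSEs in }[2j-1]\text{ are busy at }x.\tag{7}$$

*Step 5: Insert the flexible users.* Let $E(x)$ be the set of EVSEs that are idle at $x$, and define
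$$\phi(B)=\sum_{x\in X}\min\{k(x),|B\cap E(x)|\}.$$
Each term is a concave function of a count, so $\phi$ is submodular. Number the flexible users so that $h_1\ge\dots\ge h_r$. If $j\le r$, $B\subseteq[2j-1]$, and $|B|=j$, then (7) gives $|B\cap E(x)|\ge\min\{j,k(x)\}$. Therefore
$$\phi(B)\ge\sum_{x\in X}\min\{j,k(x)\}\ge h_1+\dots+h_j.$$
The last inequality holds because, by (5), the original schedule serves these $j$ users within $X$ and gives them at most $\min\{j,k(x)\}$ units at $x$.

Lemma 3 now gives distinct EVSEs $c_1,\dots,c_r$ in $[2r-1]\subseteq[2m-1]$. Assign flexible user $j$ to $c_j$, and allow her the slots $x\in X$ with $c_j\in E(x)$. The conclusion of Lemma 3 is exactly condition (2) for the profile $k$ on $X$. By Lemma 1, the flexible users can be scheduled in these idle slots with profile $k$. The total profile is then $y$.

*Running time.* We may assume $m\le|\mathcal N|$. Step 1 and the greedy choices in Lemma 3 take polynomially many maximum-flow computations. Each recursive step either removes a user or partitions the $T-1$ gaps between consecutive slots among at least two cells. Hence there are $O(T|\mathcal N|)$ recursive calls. ∎

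The theorem also covers rational charging rates in $[0,1]$, provided an EVSE may divide its output within a slot. Subdivide each slot by a common denominator and use McNaughton's wrap-around rule [9] to obtain an on/off schedule of peak at most $m$. Then apply the theorem and average within the original slots.

**Corollary 1.** *With $M_l$ EVSEs at each location $l$ and unlimited cables, the maximum welfare is at least*
$$\min_l\ \min\Big\{1,\frac{M_l}{2m_l-1}\Big\}\cdot W^\star.$$

*Proof.* Take an optimal solution with private chargers. Each location contributes nonnegative welfare, since its users could be rejected. Realize its profile $y$ on $2m_l-1$ EVSEs.

If $\gamma=M_l/(2m_l-1)<1$, keep a uniformly random set of $M_l$ of these EVSEs, together with their users. The expected value is multiplied by $\gamma$. The new profile satisfies $0\le y'(t)\le y(t)$ and $\mathbb E\,y'(t)=\gamma y(t)$. The cost (1) is convex and vanishes at zero, so $\mathbb E f_{lt}(y'(t))\le\gamma f_{lt}(y(t))$. Some choice therefore retains at least a fraction $\gamma$ of the location's welfare. ∎

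Theorem 1 also applies to online pricing when booking closes before the first arrival. Run any mechanism designed for private chargers under the site limit, with immediate and irrevocable admissions and payments. When booking closes, use the theorem to announce the EVSEs and charging times. With $2m_l-1$ EVSEs and unlimited cables, every user's utility and the facility's cost are unchanged, so incentives and competitive ratios carry over. In this setting, the per-EVSE energy prices of [1] are unnecessary, as is its assumption that requests are small relative to one EVSE's output.

### C. Assignment With Limited Cables

Theorem 1 may connect many EVs to one EVSE. Section IV shows that this cannot be avoided with only $2m-1$ EVSEs. A constant factor more allows the cables to be spread evenly, up to a constant factor.

**Theorem 2.** *For every $C\ge1$, every feasible profile with peak at most $m$ is realized by an assignment to $8m+2\lceil P/C\rceil-9$ EVSEs that fits $C$ cables.*

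*Proof.* Number the users in order of departure. Among the schedules with profile $y$, choose one that maximizes $\sum_n n\sum_{t\in S_n}t$. For users $u<w$,
$$\text{there are no slots }t_u^-\le t<t'\text{ with }t\in S_w\setminus S_u\text{ and }t'\in S_u\setminus S_w.\tag{8}$$
Otherwise $u$ and $w$ could exchange these slots, increasing the objective by $(w-u)(t'-t)$. Property (8) is related to the forbidden alternations studied in [10].

Join two users if they charge in a common slot. We show that this graph is $4(m-1)$-sparse. Fix any set of users. There are at most $2(m-1)$ edges per user for which one endpoint charges in the other's first or last charging slot.

Consider any other edge, between $u<w$, and let $[a,b]=[\min S_u,\max S_u]$. Since $b\notin S_w$, (8) gives $S_w\cap[a,b]\subseteq S_u$. The first and last slots of $w$ are not in $S_u$, so they lie outside $[a,b]$. As the two users share a slot, $\min S_w<a$ and $\max S_w>b$.

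Fix $u$, and let $B$ be the set of these users $w$. Put
$$L_w=S_w\cap[a,b],\qquad R_w=S_w\cap(b,T].$$
Both sets are nonempty. For $w<w'$ in $B$, (8) gives
$$L_{w'}\subseteq L_w\qquad\text{or}\qquad R_w\subseteq R_{w'}.\tag{9}$$
If $B\ne\emptyset$, let $z$ be its largest member such that $L_z\subseteq L_w$ for all $w\le z$ in $B$. The smallest member has this property, so $z$ exists.

We show by induction that $R_z\subseteq R_{w'}$ for all $w'\ge z$ in $B$. For $w'>z$, the choice of $z$ gives some $w<w'$ in $B$ with $L_{w'}\not\subseteq L_w$. If $w<z$, then also $L_{w'}\not\subseteq L_z$, so we may take $w\ge z$. The induction hypothesis and (9) give $R_z\subseteq R_w\subseteq R_{w'}$.

Thus the members of $B$ up to $z$ all share one slot with $u$, and those after $z$ all share one slot with $z$. Hence $|B|\le2(m-1)$, which proves the sparsity claim.

Now put $g=\lceil P/C\rceil$. Since stays are intervals, the users can be placed in $P$ parking spaces. Divide the spaces into $C$ groups of at most $g$ spaces. Add an edge between two users if they are in the same group and their stays overlap. Counting each such edge at the later arrival shows that these edges form a $(g-1)$-sparse graph.

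The union of the two graphs has a proper coloring with $8(m-1)+2(g-1)+1$ colors. Use the colors as EVSEs. This assignment supports the schedule, and at any time an EVSE has at most one user from each of the $C$ groups. ∎

### D. Assignment Without a Forecast

We now require the assignment to be fixed before the facility knows which profile it wants. Call an assignment *$m$-universal* if it realizes every feasible profile of peak at most $m$. The charging schedule is still computed once the whole profile is known. Define
$$\Delta=\frac{\max_n h_n}{\min_n h_n},\qquad\rho=\frac{\max_n|I_n|}{\min_n|I_n|}.$$

**Theorem 3.** *Every set of users has an $m$-universal assignment that fits $\lceil P/(10m)\rceil$ cables and uses at most*
$$320\,m\,(1+\log_2\Delta)(1+\log_2\rho)$$
*EVSEs.*

*Proof.* First suppose that all stays contain a common slot, renumbered as $0$, and that all demands lie in $[\eta,2\eta)$ for some $\eta$. We show that $80m$ EVSEs suffice.

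*The assignment.* Put $K=10m$. For an interval $W$ and a slot $t$, let
$$\mathcal R(W,t)=\{n:t\in I_n\subseteq W\}.$$
We use the insertion argument of Asinowski et al. [11]. Insert the users, in decreasing order of arrival, into a list sorted by departure. Join each new user to the nearest $K-1$ users on each side, or to all users on a side that has fewer. This graph is $2(K-1)$-sparse. Distances in the list never decrease, so any $K$ consecutive users are pairwise joined at every stage. For $t\ge0$, the set $\mathcal R(W,t)$ is a consecutive part of the list at the stage when exactly the users with $t_n^-\ge\min W$ have been inserted.

The mirror-image construction handles $t<0$. Color the union of the two graphs with at most $8K=80m$ colors, and use the colors as EVSEs. Then
$$\text{each EVSE has at most }\lceil|\mathcal R(W,t)|/K\rceil\text{ users of }\mathcal R(W,t).\tag{10}$$
Taking $W$ to be the whole horizon gives the cable bound.

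*Universality.* Suppose that a feasible profile $y$ of peak at most $m$ is not realized. Choose $J$ to maximize
$$D(J)=h(J)-\sum_t\min\{y(t),\kappa_J(t)\},$$
where $A_n=I_n$. By Lemma 1, $D(J)>0$. Let $Y=\{t:\kappa_J(t)<y(t)\}$.

Some EVSE has two users of $J$ present at a slot of $Y$. Otherwise, a schedule with profile $y$ would give $J$ at most $\min\{y(t),\kappa_J(t)\}$ units in every slot, and then $D(J)\le0$. Choose an EVSE $c$ and a slot $t\in Y$ to maximize the number $q\ge2$ of users of $J$ on $c$ who are present at $t$. Let the interval $W$ be the union of these $q$ stays.

Let $J'$ be the set of users of $J$ on $c$ whose stays meet $Y$. Each of these stays contains $0$. It therefore contains the smallest nonnegative slot of $Y$ or the largest negative one, so $|J'|\le2q$. Removing $J'$ from $J$ lowers $\min\{y,\kappa_J\}$ by one at every slot of $Y\cap W$. Since $D(J)$ is maximum,
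$$|Y\cap W|\le h(J')<4q\eta.$$

Write $\mathcal R=\mathcal R(W,t)$. Adding $\mathcal R$ to $J$ raises $\min\{y,\kappa_J\}$ only on $Y\cap W$, and by at most $m$ per slot. Again by maximality,
$$\eta\,|\mathcal R\setminus J|\le h(\mathcal R\setminus J)\le m\,|Y\cap W|<4mq\eta.$$
Also $|\mathcal R\cap J|\le q\,\kappa_J(t)<mq$. Thus $|\mathcal R|<5mq\le K(q-1)$. This contradicts (10), because $c$ has at least $q$ users of $\mathcal R$.

*The general case.* Divide the users into at most $(1+\log_2\Delta)(1+\log_2\rho)$ classes, each with demands in some $[\eta,2\eta)$ and stay lengths in some $[\lambda,2\lambda)$ with $\lambda$ an integer. Within a class, each stay contains a multiple $i\lambda$. Choose one such $i$ for each user, and group the users by it.

Each group is of the type treated above. Distinct groups whose indices agree modulo four have disjoint stays and can use the same EVSEs. Hence each class needs at most $320m$ EVSEs. Any schedule of peak at most $m$ restricts to one of peak at most $m$ on each group. Realizing the groups' profiles separately realizes their sum. ∎

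## IV. WORST-CASE EVALUATION

We evaluate the bounds on explicit instances. For convenience, slots may have negative numbers.

For Corollary 1, we use the standard example for the power of migration (see [5]). There are $2m-1$ users with a common stay of $2m-1$ slots, each with demand $m$ and value one. Take $s(t)=m$ and $G(t)=0$. A cyclic schedule serves everyone at no cost with private chargers, but no two users fit on one EVSE. Thus $M\le2m-1$ EVSEs retain exactly the fraction $M/(2m-1)$ of $W^\star$, and the number in Theorem 1 is optimal.

The next instance combines this requirement with a shortage of cables.

**Proposition 1.** *For every $P\ge2m-1$, there is an instance with at most $P$ users present at once in which the constant profile $m$ is feasible, and realizing it with $C$ cables requires at least*
$$2m-2+\Big\lceil\frac{P-2m+2}{C}\Big\rceil$$
*EVSEs.*

*Proof.* Put $r=P-2m+2$ and use the slots $-(m-1+r),\dots,r-1$. The users are:

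- a set $A$ of $m-1$ users who are present in the negative slots and need all of them;
- a set $B=\{b_1,\dots,b_{m-1}\}$, where $b_j$ has stay $[-j,r-1]$ and demand $r+1$;
- users $z_1,\dots,z_r$, where $z_i$ has stay $[-(m-1+i),i-1]$ and demand two.

The profile is feasible. Charge $z_i$ at the endpoints of her stay, and $b_j$ at $-j$ and in all nonnegative slots.

Now take any schedule with this profile, and consider $i=r,r-1,\dots,1$ in turn. Once $z_{i+1},\dots,z_r$ are known to charge at their endpoints, only $A\cup\{z_i\}$ can charge at $-(m-1+i)$, and only $B\cup\{z_i\}$ can charge at $i-1$. Both sets have size $m$, so all their members do charge there. Each $b_j$ also needs a negative slot, which she shares with all of $A$.

Hence $A\cup B$ occupies $2m-2$ distinct EVSEs, and no $z_i$ can use any of them. All $r$ users $z_i$ are present at slot $0$, so they need $\lceil r/C\rceil$ further EVSEs. ∎

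This bound is at least $\max\{2m-1,\lceil P/C\rceil\}$, so Theorem 2 is within a factor of six of it. The last instance measures the value of a forecast.

**Proposition 2.** *Let $m\ge2$, $q\ge2$, and $\Delta=2^{q-1}$. There is an instance with demand ratio $\Delta$ and stays of equal length in which every $m$-universal assignment uses at least $\lfloor m/2\rfloor(1+\log_2\Delta)$ EVSEs, even with unlimited cables.*

*Proof.* The horizon consists of blocks $-q,\dots,-1$, then a single central slot, then blocks $1,\dots,q$. Each block has $\Delta$ slots. For $i\in[q]$, class $i$ has $\lfloor m/2\rfloor$ users with demand $2^{i-1}$. They stay from the start of block $i-q-1$ to the end of block $i$.

Fix classes $a<b$, and give all users of a class the same slots, as follows.

- Each class $i<a$ charges within its first block.
- Class $a$ uses the central slot and takes the rest of its demand in its first block.
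- Each class $i>a$ other than $b$ charges within block $i$.
- Class $b$ uses the central slot and every slot used by classes $a+1,\dots,b-1$. It takes the rest in block $b$.

The last rule is valid because $1+\sum_{a<i<b}2^{i-1}\le2^{b-1}$. At most two classes charge together, so the peak is at most $m$.

The stay of class $a$ contains exactly $2^{a-1}$ slots of positive load, and that of class $b$ contains exactly $2^{b-1}$. Every schedule with this profile must therefore charge all users of both classes in the central slot. They need distinct EVSEs. Since $a<b$ were arbitrary, a universal assignment gives every user her own EVSE. ∎

## V. CONCLUSION

For known reservations and EVSEs of equal power, we showed that $2m-1$ SOMC EVSEs with unlimited cables reproduce any given feasible profile of peak $m$, and that no smaller number always does. Preserving the whole profile thus requires no more machines, in the worst case, than preserving the deadlines. With limited cables, we determined the required number within a factor of six when $P\ge2m-1$. When the assignment must precede the choice of profile, the number is $\Theta(m\log\Delta)$ for $m,\Delta\ge2$ and stays of comparable length. We leave open whether $2m+O(P/C)$ EVSEs suffice with $C$ cables, and how universal assignments must depend on $\rho$.
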